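# Large-Population Limits of Multi-Agent Reinforcement Learning with a Hidden or Discontinuous Shared Global State

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field control (MFC) approximates cooperative multi-agent reinforcement learning (MARL) with a shared global state, provided that the state is observed and the model is Lipschitz. We remove both conditions. MFC can then be wrong by almost the whole range of the reward, and hiding the state of a Lipschitz model can prevent the optimal $N$-agent value from converging at all. We prove that this value converges for every semialgebraic model. The global state may be hidden, transitions may jump at thresholds, agents may be correlated through rationing or matching, and the model may contain unknown real parameters. For rational data and finitely many hidden states, the worst-case error is $(\log\log N)^{-\Theta(1)}$. In the special case of polynomial interactions among $d$ agents at a time, with fixed transition supports, we identify the limit as MFC augmented with its own Gaussian fluctuations. The worst-case error is then of exact order $(\log\log N/\log N)^{\log(1/\gamma)/\log d}$, where $\gamma$ is the discount factor. Finally, we give an algorithm that runs without knowing $N$ and yields a near-optimal policy for every $N$.

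## 1 Introduction

A large fleet of vehicles is driven by quantities that belong to no single vehicle. Passenger demand is one of them, and the operator can only infer it from the trips that the fleet makes. A surge price is another, and it switches on when the share of idle vehicles crosses a threshold. Power grids and epidemics have similar features.

The standard tool for large cooperative populations is MFC, which replaces the empirical distribution of the agents by its law-of-large-numbers limit. Mondal, Aggarwal and Ukkusuri (2023) showed that this works in the presence of a shared global state. For Lipschitz policies and a small enough discount factor, their error is $\mathcal O(1/\sqrt N)$. They asked whether mean-field techniques survive more general forms of correlated evolution.

Their global state is observed, and its transition law is Lipschitz in the population. The first condition excludes latent demand. It also excludes learning, since an unknown model is a hidden global state that never changes. The second excludes thresholds.

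Without these conditions, fluctuations of order $1/\sqrt N$ can change the value by a constant. They decide on which side of a threshold the population falls. They also perturb each agent's transition law by order $1/\sqrt N$, which $N$ pooled observations can detect.

Does the $N$-agent problem still have a limit? If so, what is it, and how fast is it reached? This paper addresses these questions.

### 1.1 Our Contribution

Our main result is a convergence law. If the model is described by polynomial equations and inequalities, then the optimal $N$-agent value $V_N$ converges (Theorem 1). No continuity, identifiability or condition on the discount factor is needed, and the agents need not move conditionally independently. The law extends to Bayes-optimal learning of unknown real parameters (Theorem 2). Some condition of this kind is necessary, because Lipschitz continuity alone does not give a limit (Example 2).

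For rational data we bound the error by a negative power of $\log\log N$. This form of the bound is tight already for four local states and two actions (Theorem 3). Despite the slow convergence, one computation that does not depend on $N$ solves the problem for all population sizes (Theorem 5).

For polynomial interactions with fixed supports, we identify the limit and its exact worst-case rate (Theorem 4). In the limit problem the controller observes the mean-field flow together with its Gaussian fluctuation. Thus the central limit theorem enters the leading term of the value. The resulting value can be close to $1$ when the MFC value is close to $0$ (Example 1).

### 1.2 Related Works

**MFC with Observed Common Randomness:** Besides Mondal et al. (2023), convergence was proved by Bäuerle (2023). Motte and Pham (2023) obtained polynomial rates for every discount factor, and Mekkaoui and Pham (2026) treated non-exchangeable agents. These results assume full observation and continuous data.

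**Partial Observation:** The closest work on a hidden common state is that of Bayraktar and Kara (2026). They obtain the rate $1/\sqrt N$ when each agent sees only its own signals, so that observations are not pooled. Cui et al. (2023) also study decentralized observations. Fuhrman, Pham and Ruda (2026) analyze a limiting model with hidden switching. In Palmer (2021), Gaussian fluctuations govern a correction to the mean-field value, whereas here they change the limit itself.

**Discontinuous Interactions:** Gast and Gaujal (2012) describe the limits of uncontrolled chains with discontinuous drift by differential inclusions. Keisler and Lotfallah (2009) and Koponen (2020) prove logical convergence laws with frequency thresholds. Their results involve no control and exclude critical thresholds, which we allow.

**Real Algebraic Methods:** Bewley and Kohlberg (1976) and Bolte, Gaubert and Vigeral (2015) use definability to obtain vanishing-discount limits of games. Our value functions are not semialgebraic in $N$, so we must approximate them uniformly. Replacing integrals of definable families by finite averages is an idea of Koiran (1995) and Karpinski and Macintyre (1997). Theorem 3 adapts the repeated squaring of Davenport and Heintz (1988).

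**Limits of Experiments:** Theorem 4 follows Le Cam's method of simulating one experiment by another, with the jitter-and-round device of Carter (2002). Hirano and Porter (2023) obtain Gaussian limits for adaptive experiments with parameters scaled by $1/\sqrt N$. Our model is fixed, and the population creates this scale itself. That fluctuations can identify social interactions is known in econometrics (Graham, 2008).

## 2 MARL with Hidden Shared Global State

### 2.1 The Basic Model

There are $N$ agents with a finite state space $\mathcal X$ and a finite action space $\mathcal U$. They share a global state $g_t$ in a finite set $\mathcal G$. We call $s=(x,u)\in\mathcal S\triangleq\mathcal X\times\mathcal U$ a *cell*. At time $t$, there are $n_t(x)$ agents in state $x$ and $n_t(s)$ agents in cell $s$, of whom $k_t(s,x')$ move to $x'$. Dividing the first two counts by $N$ gives distributions $\mu_t^N\in\Delta(\mathcal X)$ and $m_t^N\in\Delta(\mathcal S)$.

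All agents start in a state $x_\circ$, and $g_0\sim\lambda_0$. Independent random initial states can be produced by one preliminary step. Period $t$ runs as follows.

1. A coordinator receives a signal $o(g_t)$ and broadcasts a decision rule $\pi_t:\mathcal X\to\Delta(\mathcal U)$.
2. The agents draw their actions independently from $\pi_t$. The population earns $r(m_t^N,g_t)\in[0,1]$.
3. Each agent in cell $s$ draws its next state from $P_{g_t}(m_t^N)(s)\in\Delta(\mathcal X)$, and $g_{t+1}\sim P_G(m_t^N,g_t)$. These draws are conditionally independent. The coordinator sees $k_t$.

A policy chooses $\pi_t$, possibly at random, from everything the coordinator has seen. For $\gamma\in(0,1)$, the optimal value is

$$V_N\triangleq\sup\ (1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\, r(m_t^N,g_t).\tag{1}$$

An injective $o$ gives the observed global state of Mondal et al. (2023). We place no Lipschitz restriction on policies.

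Throughout, $|\cdot|$ is the $L_1$-norm. The positive constants $C,c$ depend only on the model, including $\gamma$, and may change from line to line.

### 2.2 More General Correlated Evolution

A *sampling program* has observed registers $y\in\mathbb R^M$, initialized to $y_0(N)$, and a hidden state $g\in\mathcal G$ with initial law $\lambda_0$. Each period executes the same finite list of instructions, of the following kinds. Each instruction has its own map $f$.

- **Choose:** the coordinator writes a number from $[0,1]$ into a register.
- **Compute:** $y$ is replaced by $f(y)$.
- **Draw:** a register is overwritten by a uniform variable on $[0,1]$, or by a binomial or hypergeometric variable with parameters $f(y,g)$.
- **Switch:** $g$ is redrawn from $f(y,g)\in\Delta(\mathcal G)$.
- **Reward** (once per period): the population earns $f(y,g)\in[0,1]$.

The coordinator sees all past register values, and $V_N$ is defined as in (1). A register value is *reachable* at an instruction if it can occur there for some $N$, some choices and some arbitrary sequence of hidden values. We require the parameters of each draw to be legal for all reachable $y$ and all $g$.

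The basic model is such a program. A multinomial draw is a sequence of binomial draws, a decision rule is coded by finitely many choices, and the signal is revealed by Bernoulli draws with parameter $0$ or $1$.

Programs also cover observed real-valued global states and competition for resources. If a limited number of rides is distributed uniformly among the idle vehicles, the number going to each cell is hypergeometric. The vehicles' transitions are then dependent even given the global state. A random matching between two groups is also a sequence of hypergeometric draws.

## 3 Mean-Field Control Framework

We define two infinite-population versions of the basic model. For $v\in\mathbb R^{\mathcal X}$, write $(v\otimes\pi)(x,u)=v(x)\pi(u|x)$. Starting from $\mu_0=\delta_{x_\circ}$, the mean-field dynamics are

$$m_t=\mu_t\otimes\pi_t,\qquad p_t=P_{g_t}(m_t),\qquad F_t(s)=m_t(s)\,p_t(s),\qquad \mu_{t+1}=\sum_sF_t(s),\tag{2}$$

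with $g_{t+1}\sim P_G(m_t,g_t)$ and reward $r(m_t,g_t)$. In **MFC**, the coordinator sees the signals and, at the end of period $t$, the flow $F_t$. This flow is the limit of $k_t/N$. The optimal value, normalized as in (1), is $V^{\mathrm{MF}}$.

Now let $P$ be differentiable in $m$. Write $\partial_\zeta$ for the directional derivative, and let $\Sigma(p)=\operatorname{diag}(p)-pp^{\top}$. Put $Z_0=0$ and $\zeta_t=Z_t\otimes\pi_t$. Independently over cells, draw

$$Y_t(s)\sim\mathcal N\big(m_t(s)\,\partial_{\zeta_t}P_{g_t}(m_t)(s),\ m_t(s)\,\Sigma(p_t(s))\big),\tag{3}$$

and set

$$Z_{t+1}=\sum_s\big[\zeta_t(s)\,p_t(s)+Y_t(s)\big].\tag{4}$$

In **fluctuation-augmented MFC** (FMFC), the coordinator sees $Y_t$ as well as $F_t$. Its optimal value is $V^{\mathrm{FL}}$.

Neither problem involves $N$. The variables $Y_t,Z_t$ enter neither (2) nor the reward, and matter only as information. Hence $V^{\mathrm{FL}}\ge V^{\mathrm{MF}}$. Equality holds if $g_t$ is observed or if $P$ does not depend on $m$, since an MFC coordinator can then generate $Y_t$ itself.

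## 4 Approximation Result

A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial equations and inequalities.

**Assumption 1.** The model is a sampling program in which $y_0$ and all the maps $f$ are semialgebraic.

For the basic model, it suffices that $r$, $P$ and $P_G$ be semialgebraic in $m$. This allows ratios, minima, thresholds and ReLU networks. We call the model *rational* if the defining polynomials have rational coefficients and $\lambda_0$ is rational.

**Theorem 1.** *Under Assumption 1, the following hold for every $\gamma\in(0,1)$.*

*(a) The limit $V_\infty\triangleq\lim_{N\to\infty}V_N$ exists.*

*(b) For $\epsilon\in(0,1/2]$, the positive integers split into at most $\exp(\epsilon^{-C})$ intervals, on each of which $V_N$ varies by at most $\epsilon$.*

*(c) If the model is rational, then $|V_N-V_\infty|\le C(\log\log N)^{-c}$ for $N\ge3$.*

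The proof is in Appendix A. It matters that the agents randomize independently, as they do in Mondal et al. (2023). Suppose instead that the coordinator could dictate integer counts and were paid when exactly half the agents take a given action. The value would then alternate with the parity of $N$.

The next result, proved in Appendix C, covers Bayesian reinforcement learning over a continuum of models.

**Theorem 2.** *Let Assumption 1 hold, with the maps of the Draw, Switch and Reward instructions also depending semialgebraically on a hidden parameter $\theta$, uniform on a finite-dimensional unit cube. (Legality is now required for arbitrary hidden values $(g,\theta)$.) Then the Bayes-optimal value $V_N$ converges.*

The double logarithm in Theorem 1 cannot be removed. The following is proved in Appendix D.

**Theorem 3.** *There is a rational semialgebraic basic model with $|\mathcal X|=4$ and $|\mathcal U|=|\mathcal G|=2$ such that, for every $\gamma\in(0,1)$ and $N\ge3$,*

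$$V_\infty-V_N\ge c\,(\log\log N)^{-\log_2(2/\gamma)}.$$

## 5 Improvement in a Special Case

We now return to the basic model and identify the limit.

**Assumption 2.** The functions $r$ and $P_G$ are Lipschitz in $m$. For some $d\ge2$, each entry $P_g(m)(s,x')$ is a polynomial in $m$ with rational coefficients and degree at most $d-1$. Each entry is either identically zero or strictly positive on $\Delta(\mathcal S)$.

Degree $d-1$ arises when each agent reacts to $d-1$ randomly sampled agents. Here $r$ and $P_G$ need not be semialgebraic.

**Theorem 4.** *Let $\beta\triangleq\log(1/\gamma)/\log d$.*

*(a) Under Assumption 2, for $N\ge3$,*

$$-CN^{-c}\ \le\ V^{\mathrm{FL}}-V_N\ \le\ C\left(\frac{\log\log N}{\log N}\right)^{\beta}.$$

*(b) For every $d\ge2$ and $\gamma\in(0,1)$, some model satisfying Assumption 2 has $V^{\mathrm{FL}}-V_N\ge c\,(\log\log N/\log N)^{\beta}$ for all large $N$. It has five local states, two actions and two global states.*

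The proof is in Appendix E. Part (b) shows that hiding one bit can raise the population needed for accuracy $\epsilon$ from a polynomial in $1/\epsilon$ to $\exp(\Theta(\epsilon^{-1/\beta}\log(1/\epsilon)))$.

## 6 Proof Outline

Steps 1–3 concern Theorem 1, and Steps 4–5 concern Theorem 4.

**Step 1:** We truncate the horizon and run dynamic programming on the pair (registers, posterior of $g$). The population size is one of the real variables.

**Step 2:** Each discrete draw is approximated twice. Its likelihood is replaced by a semialgebraic function, which makes the posterior semialgebraic. Its expectation is then replaced by an average over finitely many nodes. No continuity is needed, because the approximate continuation value has boundedly many pieces as a function of the outcome.

**Step 3:** The number of variables stays fixed, so each instruction raises the description size to a fixed power. We end with a step function of $N$, whose last breakpoint is a root of an integer polynomial of controlled size.

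**Step 4:** We build a process that carries both the agents' counts and the FMFC variables. It can be driven by multinomial noise or by Gaussian noise, and the two laws are close. This lets each coordinator simulate the other.

**Step 5:** The $N$-agent coordinator must also recover the exact flow. For each hidden path, the flow at time $t$ is a polynomial of degree $\mathcal O(d^t)$ in the decision rules. A small random perturbation of the rules separates distinct polynomials. Decoding succeeds for $T$ periods when $\log N\ge CTd^T$, which gives the rate.

## 7 Algorithm for All Population Sizes

**Algorithm 1.** The input is a rational program, a rational $\gamma$ and $\epsilon\in(0,1/2]$.

1. Set $T=\lceil\log(4/\epsilon)/\log(1/\gamma)\rceil$. Unroll $T$ periods into $J$ instructions, and set $L=\lceil CJ^2/\epsilon\rceil$.
2. For $j=J,\dots,1$, compute the function $\widetilde W_j(y,b)$ of Appendix A.3 by quantifier elimination.
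3. During execution, maintain the posterior $b$ of $g$. At a Choose instruction $j$, make a choice that maximizes $\widetilde W_{j+1}$. After $T$ periods, act arbitrarily.

**Theorem 5.** *For a fixed program and discount factor, steps 1 and 2 take time $\exp(\epsilon^{-C})$ and do not use $N$. Their output gives $V_\infty$ and every $V_N$ within $\epsilon$. The policy in step 3 is $\epsilon$-optimal for every $N$.*

*Proof.* Appendix A.3 shows that $\widetilde W_j$ is within $CJ/L$ of the exact truncated value $W_j$, and has size at most $L^{C^J}\le\exp(\epsilon^{-C})$. Each operation used there takes time polynomial in this size, by Lemmas 1 and 2. The limit is read from the last piece of $N\mapsto\widetilde W_1(y_0(N),\lambda_0)$.

A greedy choice lowers the exact value by at most $2CJ/L$. Every other instruction preserves the expected sum of exact value and accumulated reward. The total loss is at most $2CJ^2/L+\gamma^T$, which is at most $\epsilon$ when the constant in $L$ is large enough. ∎

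## 8 Examples

In both examples $\mathcal X=\{x_\circ,-1,1\}$ and $\alpha=\mu(1)-\mu(-1)$. The global state is uniform and constant in time, and there is no signal. Actions are guesses: $\mathcal U=\mathcal G$, and the reward is the fraction of agents playing $g$.

**Example 1 (MFC is not the limit).** Let $\mathcal G=\{1,\dots,K\}$ with $K\ge2$, and $\theta_g=g/(K+1)$. Each agent moves to $x'=\pm1$ with probability $(1+x'\theta_g\alpha)/2$. The hidden state is the strength of conformity, and Assumption 2 holds with $d=2$.

In the mean field $\alpha_t=0$ for all $t$, so the flows reveal nothing and $V^{\mathrm{MF}}=1/K$. In FMFC, the coordinator observes $A_t=Z_t(1)-Z_t(-1)$. By (3) and (4),

$$A_{t+1}=\theta_gA_t+\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,1).$$

The law of $(A_1,A_2)$ depends on $g$, so $\lim V_N=V^{\mathrm{FL}}>1/K$ for every $\gamma$. Least squares estimates $\theta_g$ consistently, so $V^{\mathrm{FL}}\to1$ as $\gamma\to1$.

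**Example 2 (Lipschitz data without a limit).** Let $\mathcal G=\{\pm1\}$. Each agent moves to $x'=\pm1$ with probability $(1+x'g\psi(\alpha))/2$, where

$$\psi(\alpha)=\tfrac14\,\alpha\sin\log\log(e/|\alpha|),\qquad\psi(0)=0.$$

The function $\psi$ is $\frac12$-Lipschitz, and induction gives $\mathbb E|\alpha_t^N|\le2/\sqrt N$. For each $\lambda\in\{0,1\}$ there is a subsequence with $\sin\log\log\sqrt N\to\lambda$. Along it, $\sqrt N\psi(A/\sqrt N)\to\lambda A/4$ locally uniformly in $A$.

The one-step laws under $g=\pm1$ are within $C\sqrt N|\psi(\alpha_t^N)|$ in total variation. For $\lambda=0$ this tends to zero in probability, so $V_N\to1/2$. For $\lambda=1$, the pair $\sqrt N(\alpha_1^N,\alpha_2^N)$ converges in law to $(\xi_0,\,g\xi_0/4+\xi_1)$. The guess $\operatorname{sign}(\alpha_1^N\alpha_2^N)$ is then correct with limiting probability above $1/2$. Hence $V_N$ does not converge.

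## 9 Conclusions

With a hidden or discontinuous global state, MFC need not describe a large cooperative population. A limit nevertheless exists for every semialgebraic model, and for polynomial interactions with fixed supports it is an explicit Gaussian control problem.

Two limitations remain. Our constants depend on $|\mathcal G|$, unlike those in the observed Lipschitz case. Also, for general semialgebraic models we prove that the limit exists without describing it as a control problem. Finding such a description is open.

---

## A Proof of Theorem 1

### A.1 Size of Semialgebraic Descriptions

A set has *size* at most $S$ if membership in it is determined by the signs of at most $S$ integer polynomials, each of degree at most $S$ and with coefficients at most $2^S$ in absolute value. The size of a map is that of its graph. We use quantifier elimination in fixed dimension (Collins, 1975; Basu, Pollack and Roy, 2006, Chapters 11, 13 and 14).

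**Lemma 1.** *Fix the ambient dimension. There is $C$ such that every coordinate projection of a set of size at most $S\ge2$ has size at most $S^C$. The realizable sign vectors of the defining polynomials can be listed in time $S^C$. Given those that make up the set, the projection can be computed in time $S^C$.*

This has two consequences in a bounded number of variables. Let $\Gamma=\{0,1/L,\dots,1\}$.

**(F1)** A composition of boundedly many maps of size at most $S$ has size at most $S^C$. The same bound holds for the maximum over $z\in[0,1]$ of a finite-valued map. Indeed, both graphs arise from boundedly many Boolean operations and projections.

**(F2)** If $f_1,\dots,f_K$ are $\Gamma$-valued and have size at most $S$, then any $\Gamma$-valued function of $(f_1,\dots,f_K)$ has size at most $(KLS)^C$. To see this, pool the polynomials defining all level sets of all the $f_i$. No variable is added, so $C$ does not depend on $K$.

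### A.2 Approximation Lemma

**Lemma 2.** *Let $\ell(\vartheta,k)$ be the binomial or hypergeometric mass function with parameters $\vartheta$. For every integer $K\ge2$, there are maps $\tilde\ell(\vartheta,k)\in[0,1]$ and $z_1(\vartheta),\dots,z_K(\vartheta)$ of real arguments, of size at most $K^C$ and computable in time $K^C$, such that for all legal $\vartheta$ and all intervals $I$,*

$$\text{(a)}\ \ \sum_{k\in\mathbb Z}|\ell(\vartheta,k)-\tilde\ell(\vartheta,k)|\le\frac CK,\qquad\text{(b)}\ \ \Big|\sum_{k\in I\cap\mathbb Z}\ell(\vartheta,k)-\frac{\#\{i:z_i(\vartheta)\in I\}}{K}\Big|\le\frac CK.$$

*The constant $C$ is absolute.*

The proof is in Appendix B.

### A.3 Proof of the Theorem

Assume first that the model is rational. Fix $T\ge1$ and an integer $L\ge2$ at least as large as the size of every map in the program. Unroll $T$ periods into $J\le CT$ instructions.

Let $W_j(y,b)\in[0,1]$ be the optimal remaining reward before instruction $j$, when the registers equal $y$ and $g\sim b$. The reward of period $t$ has weight $(1-\gamma)\gamma^t$, and $W_{J+1}=0$. These functions obey the Bellman recursion for partially observed models (Bertsekas and Shreve, 1978). Each is a supremum of linear functions of $b$ with coefficients in $[0,1]$, so

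$$|W_j(y,b)-W_j(y,b')|\le|b-b'|.\tag{5}$$

We construct $\Gamma$-valued maps $\widetilde W_j$ on all of $\mathbb R^M\times\Delta(\mathcal G)$, starting from $\widetilde W_{J+1}=0$. Their *error* is the supremum of $|\widetilde W_j-W_j|$ over reachable $y$ and all $b$. Suppose that $\widetilde W_{j+1}$ has size at most $S$, where $S\ge L$, and error at most $E$. We show that $\widetilde W_j$ can have size at most $S^C$ and error at most $E+C/L$. Write $y[z]$ for $y$ with the relevant register overwritten by $z$.

*Instructions other than Draw.* Define $\widetilde W_j(y,b)$ as follows.

- Choose: $\max_{z\in[0,1]}\widetilde W_{j+1}(y[z],b)$.
- Compute: $\widetilde W_{j+1}(f(y),b)$.
- Switch: $\widetilde W_{j+1}\big(y,\sum_gb_gf(y,g)\big)$.
- Reward: $\widetilde W_{j+1}(y,b)+(1-\gamma)\gamma^t\sum_gb_gf(y,g)$, rounded to $\Gamma$.

Apart from rounding, these are the Bellman equations. The claim follows from (F1).

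*Discrete draws.* Put $v_k=(b_g\,\ell(f(y,g),k))_{g\in\mathcal G}$. The Bellman equation is

$$W_j(y,b)=\sum_{k:\,v_k\ne0}|v_k|\,W_{j+1}\big(y[k],\,v_k/|v_k|\big).$$

Define $\tilde v_k$ in the same way from the map $\tilde\ell$ of Lemma 2 with $K=L$. Put $\tilde b_k=\tilde v_k/|\tilde v_k|$, or $\tilde b_k=b$ if $\tilde v_k=0$. The triangle inequality gives

$$|v_k|\cdot\big|v_k/|v_k|-\tilde b_k\big|\le2\,|v_k-\tilde v_k|.\tag{6}$$

Let $H(y,b,k)=\widetilde W_{j+1}(y[k],\tilde b_k)$. By (5), (6) and Lemma 2(a),

$$\Big|W_j(y,b)-\sum_gb_g\sum_k\ell(f(y,g),k)\,H(y,b,k)\Big|\le E+C/L.\tag{7}$$

The map $H$ is defined for all real $k$, is $\Gamma$-valued, and has size $S'\le S^C$. Fix $(y,b)$ and a value in $\Gamma$. The defining polynomials that do not vanish identically in $k$ have at most $S'^2$ roots in total. Hence the line splits into at most $B=3(L+1)S'^2$ intervals, possibly single points, on which $H(y,b,\cdot)$ is constant.

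Apply Lemma 2(b) with $K=BL$ to each of these intervals. The inner sum in (7) is then within $C/L$ of

$$\frac1K\sum_{i=1}^KH\big(y,b,z_i(f(y,g))\big).$$

By (F1) and (F2), this average, rounded to $\Gamma$, has size at most $S^C$. Weighting by $b_g$, summing over $g$ and rounding again defines $\widetilde W_j$.

*Uniform draws.* The posterior is unchanged, and the same argument applies with nodes $z_i=i/K$.

*Conclusion.* By induction, $\widetilde V(N)=\widetilde W_1(y_0(N),\lambda_0)$ has size at most $S_*=L^{C^T}$, and

$$|V_N-\widetilde V(N)|\le\gamma^T+CT/L\qquad\text{for all }N.$$

Take $T=\lceil\log(4/\epsilon)/\log(1/\gamma)\rceil$ and $L=\lceil C'T/\epsilon\rceil$ with $C'$ large. The right side is then at most $\epsilon/2$, and $S_*\le\exp(\epsilon^{-C})$.

The root count above shows that $\widetilde V$ is a step function with at most $3(L+1)S_*^2$ pieces. This proves (b). Since the last piece is unbounded, $(V_N)$ is Cauchy, which proves (a).

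Every breakpoint of $\widetilde V$ is a root of a nonzero integer polynomial with coefficients at most $2^{S_*^C}$. By Cauchy's root bound, it is at most $1+2^{S_*^C}$. Thus $|V_N-V_\infty|\le\epsilon$ once $\log\log N\ge\epsilon^{-C}$, which proves (c).

For real coefficients, store each coefficient in an extra register. Give each map a default value wherever its defining formula does not determine a unique value in its range. The instructions are now described over $\mathbb Q$, so the same induction applies. Substituting the real coefficients and $\lambda_0$ at the end leaves the root count valid. Hence (a) and (b) still hold. ∎

## B Proof of Lemma 2

Both laws are laws of sums of independent Bernoulli variables. For the hypergeometric law this is due to Vatutin and Mikhailov (1982). Let $\bar k$ be the mean and $\sigma^2$ the variance, and let $\phi,\Phi$ be the standard normal density and distribution function. For every such sum with $\sigma>0$, the local limit theorem and the Berry–Esseen theorem give (see Pitman, 1997)

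$$\sup_{k\in\mathbb Z}\Big|\sigma\ell(k)-\phi\Big(\frac{k-\bar k}{\sigma}\Big)\Big|\le\frac C\sigma,\qquad\sup_{z\in\mathbb R}\Big|\sum_{k\le z}\ell(k)-\Phi\Big(\frac{z-\bar k}{\sigma}\Big)\Big|\le\frac C\sigma.\tag{8}$$

Both $\bar k$ and $\sigma$ are semialgebraic in $\vartheta$, with bounded size.

**Case $\sigma\ge K^2$.** Choose a step function $\tilde\phi\ge0$ that vanishes outside $[-K,K]$, has breakpoints and values in $K^{-2}\mathbb Z$, and is within $2K^{-2}$ of $\phi$ on $[-K,K]$. Set $\tilde\ell(k)=\sigma^{-1}\tilde\phi((k-\bar k)/\sigma)$.

At most $3K\sigma$ integers satisfy $|k-\bar k|\le K\sigma$. By (8), each contributes at most $C/(\sigma K^2)$ to the sum in (a). The other integers contribute at most $K^{-2}$ in total, by Chebyshev's inequality.

For (b), take $z_i=\bar k+\sigma w_i$, where $w_i\in K^{-1}\mathbb Z$ is within $1/K$ of $\Phi^{-1}((i-\frac12)/K)$. Then use the second bound in (8).

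**Case $\sigma<K^2$.** For the binomial law with parameters $(n,p)$, reflection lets us assume $p\le1/2$. For the hypergeometric law, $n_2$ items are sampled from $n$, of which $n_1$ are marked. Complementing the marked set or the sample lets us assume $n_1,n_2\le n/2$. These reductions are affine changes of $k$.

In both cases we now have $\ell(0)>0$ and $\sigma^2\ge\bar k/4$. By Markov's inequality, the variable exceeds $k_0=4K^5$ with probability at most $1/K$. Let $\tilde\ell$ be its law conditioned on $\{0,\dots,k_0\}$, and let $z_i$ be the least $k$ with $\sum_{j\le k}\tilde\ell(j)\ge i/K$. Then (a) and (b) hold.

It remains to check the size. The ratio $\ell(k+1)/\ell(k)$ equals

$$\frac{(n-k)_+\,p}{(k+1)(1-p)}\qquad\text{or}\qquad\frac{(n_1-k)_+(n_2-k)_+}{(k+1)(n-n_1-n_2+k+1)}.$$

The values of $\tilde\ell$ are normalized products of these ratios, and these formulas also make sense for real parameters. Once the positions of $n,n_1,n_2$ relative to $0,\dots,k_0$ are fixed, the values are rational functions of degree $\mathcal O(k_0)$, with coefficients of $\mathcal O(k_0\log k_0)$ bits. So $\tilde\ell$ and the $z_i$ have size at most $K^C$.

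Outside the natural real range of the parameters, set all maps to zero. All these descriptions can be written down in time $K^C$. ∎

## C Proof of Theorem 2

We use two published facts. The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal (van den Dries and Miller, 1994). If $f(z,\omega)$ is bounded and semialgebraic, its integral over $\omega$ in a unit cube is a function of $z$ definable in this structure (Comte, Lion and Rolin, 2000). Below, *definable* refers to this structure.

Truncate at $T$ periods, which make $J$ instructions. Generate $g_0$ and all switches from further hidden uniform variables, and collect them with $\theta$ into a uniform vector $\omega$. Let $h$ list $N$ and the choices and draws made so far. The parameters of each draw and the total reward $R$ are semialgebraic in $(h,\omega)$.

Let $\Lambda_h(\omega)$ be the product of the mass functions of the discrete draws in $h$. The posterior density is $b_h\propto\Lambda_h$. Define $\widetilde\Lambda_h$ and $\tilde b_h$ in the same way from the map $\tilde\ell$ of Lemma 2, with $\tilde b_h$ uniform if $\int\widetilde\Lambda_h=0$.

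Fix a policy, its internal randomness and the observed uniform draws. By Lemma 2(a) and induction, the sum of $\int|\Lambda_h-\widetilde\Lambda_h|$ over reachable histories of a given length is at most $(1+C/K)^J-1$. As in (6), every policy therefore satisfies

$$\mathbb E\,\|b_h-\tilde b_h\|_{L_1}\le2\big((1+C/K)^J-1\big).\tag{9}$$

The true problem is a decision process on histories. Each draw follows the mixture of its exact laws under $b_h$, and the final reward is $\int R\,b_h$. Define a surrogate problem by using $\tilde b_h$ in both places. Couple the two processes step by step. By (9), their values differ by an amount that tends to zero as $K\to\infty$, uniformly in $N$.

Fix $K$. We show by backward induction that the surrogate value functions are uniform limits, on reachable histories, of finite-valued definable functions. The final reward is definable by the second fact, and can be rounded. Maximization over a choice preserves the property.

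At a draw, let $H(h,k)$ be a finite-valued definable approximation of the next value function. By cell decomposition, $H(h,\cdot)$ is constant on each of boundedly many intervals $I$, whose endpoints are definable in $h$. Apply Lemma 2(b) with a new integer $K'$, or use equally spaced nodes for a uniform draw. The probability of $I$ is within $C/K'$ of

$$\int\frac{\#\{i:z_i(h,\omega)\in I\}}{K'}\ \tilde b_h(\omega)\,d\omega.$$

By the second fact, this is definable in $h$ and the endpoints of $I$. Taking $K'$ large and rounding completes the induction.

A finite-valued definable function of $N$ is eventually constant, so the surrogate value converges. Letting $K\to\infty$ and then $T\to\infty$ shows that $V_N$ converges. ∎

## D Proof of Theorem 3

Let $\mathcal X=\{0,1\}^2$, $x_\circ=(1,0)$ and $\mathcal U=\{0,1\}$. The $g_t$ are independent and uniform on $\{1,2\}$, and there is no signal. Each agent's action overwrites bit $g_t$ of its state. Let $a$ and $b$ be the fractions of agents whose first and second bits equal $1$. The reward is $\mathbf 1\{2b<a^2\}$.

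Put $\varphi(z)=\log_2\log_2(2/z)$, with $\varphi(0)=\infty$. The reward is $1$ exactly when $a>0$ and the *gap* $\varphi(b)-\varphi(a)$ exceeds $1$. If a fraction $z$ plays $1$, then $(a,b)$ becomes $(z,b)$ or $(a,z)$ with equal probability.

*The limit is $1$.* Fix $T$ and maintain a nominal interval, initially $[0,2^{T+1}]$. At each step, ask the agents to play $1$ with the probability $z$ for which $\varphi(z)$ is its midpoint. The transitions reveal $g_t$ whenever $a\ne b$. Keep the right half of the interval if $g_t=1$, and the left half otherwise.

For $t\le T$, the law of large numbers shows that $\varphi(a_t)$ tends to the left endpoint. Likewise, $\varphi(b_t)$ tends to the right endpoint or is still infinite. The interval has length at least $2$, so $\liminf V_N\ge1-\gamma^{T+1}$. Hence $V_\infty=1$.

*The loss at finite $N$.* Every positive fraction $z$ has $0\le\varphi(z)\le H\triangleq\log_2\log_2(2N)$. If $z=0$ at some step, the outcome $(z,b)$ earns zero. Otherwise, one outcome of the first step has $a,b>0$ and gap at most $H$. From such a state, the gaps of the two outcomes sum to the current gap, so one of them is at most half of it.

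Let $T=1+\lceil\log_2H\rceil$. Under any policy, some reward up to time $T$ is therefore zero with probability at least $2^{-T}$. Thus

$$1-V_N\ge(1-\gamma)(\gamma/2)^T\ge c\,(\log\log N)^{-\log_2(2/\gamma)}.\qquad∎$$

## E Proof of Theorem 4

### E.1 Comparison Lemma

Fix $N$, $T\ge1$ and $\kappa\in[N^{-1/2},1]$, and put $\tau=\sqrt\kappa$. The *extended process* carries $g_t$, counts $n_t(x)$, a pair $(\mu_t,Z_t)$ and a second distribution $\bar\mu_t$. They start as in Sections 2 and 3, with $\bar\mu_0=\mu_0$.

An *extended policy* uses the past of this process and its own randomness to choose two decision rules $\pi_t,\bar\pi_t$. The numbers $n_t(x,u)=n_t(x)\bar\pi_t(u|x)$ must be integers. Dropping the index $t$, put

$$m=\mu\otimes\pi,\qquad\zeta=Z\otimes\pi,\qquad\bar m=\bar\mu\otimes\bar\pi,\qquad m^N=\mu^N\otimes\bar\pi.$$

Let $p,\bar p,p^N$ be the values of $P_g$ at $m,\bar m,m^N$. By Assumption 2, their rows at $s$ have a common support $\mathcal X_s$, on which they are at least $c$. Call $s$ *large* if $m(s)\ge\tau$, and *small* otherwise.

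The jitter $U_s$ is a random vector supported on $\mathcal X_s$ with sum zero. Its coordinates in $\mathcal X_s$ other than the last are independent and uniform on $(-\frac12,\frac12)$. The map $\mathrm{rd}$ rounds those same coordinates to the nearest integer and adjusts the last to preserve the sum. If a negative coordinate results, it puts the whole sum on the last state instead.

We consider two laws for one step. Separate draws are conditionally independent.

**Law A.** Draw $g_{t+1}\sim P_G(m^N,g)$, and $k(s)\sim\mathrm{Mult}(n(s),p^N(s))$ for every $s$.

- For large $s$, set $Y(s)=(k(s)+U_s-n(s)\bar p(s))/\sqrt N$.
- For small $s$, draw $Y(s)\sim\mathcal N(0,m(s)\Sigma(p(s)))$.

**Law B.** Draw $g_{t+1}\sim P_G(m,g)$, and $Y(s)$ from (3) for every $s$.

- For large $s$, set $k(s)=\mathrm{rd}(n(s)\bar p(s)+\sqrt N\,Y(s))$.
- For small $s$, draw $k(s)\sim\mathrm{Mult}(n(s),\bar p(s))$.

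Under both laws, $n_{t+1}=\sum_sk(s)$ and $\bar\mu_{t+1}=\sum_s\bar m(s)\bar p(s)$, while $(\mu,Z)$ is updated by (2) and (4). Since $k(s)$ is supported on $\mathcal X_s$, induction gives

$$n_t(s)>0\ \Longrightarrow\ \bar m_t(s)>0.\tag{10}$$

**Lemma 3.** *If $\mathbb E_A\max_x|\bar\pi_t(x)-\pi_t(x)|^2\le\kappa^2$ for all $t<T$, then*

$$\Big|\mathbb E_A\sum_{t<T}\gamma^tr(m_t^N,g_t)-\mathbb E_B\sum_{t<T}\gamma^tr(m_t,g_t)\Big|\le C^T\kappa^{1/4}.$$

### E.2 Separation Lemma

**Lemma 4.** *Let each of the real random variables $w_1,\dots,w_n$ have conditional density at most $A$ given the preceding ones. If $Q$ is a nonzero integer polynomial of degree at most $D$ and $0<\rho<1$, then $\mathbb P(|Q(w)|<\rho^D)\le2A\rho D$.*

Lemmas 3 and 4 are proved in Appendices F and G.

### E.3 Proof of Part (a)

**FMFC simulates the finite population.** Given an $N$-agent policy, apply it to the signals and counts of the extended process, and draw the action counts as the agents would. Let $\pi_t=\bar\pi_t$ be the realized action proportions, chosen arbitrarily at empty states. Then $\bar m_t=m_t$.

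Under Law A, the counts follow the $N$-agent system. Law B is an FMFC process under an admissible policy. Indeed, by (10), for each occupied cell the FMFC coordinator knows $p_t(s)=F_t(s)/m_t(s)$, and so can generate $k_t(s)$.

Lemma 3 with $\kappa=N^{-1/2}$ gives $V_N\le V^{\mathrm{FL}}+\gamma^T+C^TN^{-1/8}$. Taking $T$ to be a small multiple of $\log N$ proves the left inequality.

**The finite population simulates FMFC.** Fix an FMFC policy and $\eta\in(0,1)$. In the extended process, this policy chooses $\pi_t$ from the signals and the past values of $F$ and $Y$.

Draw a fresh rule $\chi_t$ as follows. For each $x$, its first $|\mathcal U|-1$ probabilities are independent and uniform on $[\frac1{2|\mathcal U|},\frac1{|\mathcal U|}]$, and the last is the remainder. Put

$$\pi_t'=(1-\eta)\pi_t+\eta\chi_t.$$

Draw the agents' actions from $\pi'_t$. Let $\bar\pi_t$ be the realized proportions, with $\bar\pi_t(x)=\pi'_t(x)$ at empty states.

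Law B is now FMFC under the given policy. Under Law A, the counts follow the $N$-agent system with broadcasts $\pi'_t$. We must show that an $N$-agent coordinator can reproduce Law A with high probability, and verify the hypothesis of Lemma 3.

*Flow polynomials.* For a path $\mathbf g=(g_0,\dots,g_t)$, recursion (2) expresses $F_t$ as a polynomial map $\Psi_{\mathbf g}(\pi_0,\dots,\pi_t)$. Its variables are the first $|\mathcal U|-1$ probabilities of each rule at each state. Let $q$ be a common denominator of the coefficients of $P$, and let $D=2d^T$.

One step of (2) changes a degree $j$ to at most $d(j+1)$, and a denominator $q^j$ to $q^{dj+1}$. Hence, for $t<T$, the map $q^D\Psi_{\mathbf g}$ has integer coefficients and degree at most $D$.

Knowing the map $\Psi_{\mathbf g}$ at the end of each period suffices to reproduce Law A. Its value at $\pi_{0:t}$ is $F_t$. By (10), its value at $\bar\pi_{0:t}$ gives $\bar p_t(s)$ on occupied cells. Together with $k_t$, these are all that is needed to generate $Y_t$.

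*Decoding.* Among the at most $|\mathcal G|^{t+1}$ candidate maps, the coordinator selects the one whose value at $\pi'_{0:t}$ is closest to $k_t/N$. Until its first mistake the process agrees with Law A, so we bound the probability of a mistake under that law. Assume that

$$\sqrt N\ge(q/\eta^2)^{D+1}.\tag{11}$$

Let $\mu'_t,F'_t$ follow (2) with the rules $\pi'_t$ and the true hidden path. The multinomial variance bound and the Lipschitz continuity of $P$ give $\mathbb E|k_t/N-F_t'|\le C\,\mathbb E|\mu_t^N-\mu'_t|+CN^{-1/2}$. By induction,

$$\mathbb E|k_t/N-F'_t|+\mathbb E|\mu_t^N-\mu_t'|\le C^TN^{-1/2}\qquad(t<T).\tag{12}$$

Each variable of $\pi'_{0:t}$ has conditional density at most $2|\mathcal U|/\eta$ given the earlier ones. For each pair of distinct maps $\Psi_{\mathbf g},\Psi_{\mathbf g'}$ at the same time $t<T$, apply Lemma 4 with $\rho=\eta^2$ to a nonzero coordinate of $q^D(\Psi_{\mathbf g}-\Psi_{\mathbf g'})$. Outside an event of probability $C^T\eta$, all such pairs have values at least $(\eta^2/q)^D$ apart. By (11), (12) and Markov's inequality, the probability of any decoding mistake is at most $C^T\eta$.

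*Realized proportions.* Under $\pi'$, every action has probability at least $c\eta$, and every possible transition has probability at least $c$. Following one agent's trajectory shows that $n_t(x)>0$ implies $\mu'_t(x)\ge(c\eta)^T$. By (12),

$$\mathbb P\big(0<n_t(x)<N(c\eta)^T/2\big)\le C^TN^{-1/2}\eta^{-T}.$$

When $n_t(x)>0$, the conditional second moment of $|\bar\pi_t(x)-\pi'_t(x)|$ is at most $|\mathcal U|/n_t(x)$. Also, (11) gives $N^{-1/2}\le\eta^{T+2}$, and $|\pi_t'(x)-\pi_t(x)|\le2\eta$. Therefore

$$\mathbb E_A\max_x|\bar\pi_t(x)-\pi_t(x)|^2\le(C_1^T\eta)^2,$$

where $C_1\ge1$ does not depend on $\tau$.

*Choice of parameters.* Apply Lemma 3 with $\kappa=C_1^T\eta$ and add the decoding error. For some $C_2\ge C_1$,

$$V_N\ge V^{\mathrm{FL}}-\gamma^T-C_2^T\eta^{1/4}.$$

Choose $\eta=(\gamma/C_2)^{4T}$. Then $\kappa\le1$, the loss is at most $2\gamma^T$, and (11) holds whenever $\log N\ge C_3Td^T$. For large $N$, the largest such $T$ satisfies $d^T\ge c\log N/\log\log N$. Since $\gamma^T=(d^T)^{-\beta}$, the right inequality follows. Bounded values of $N$ are absorbed into $C$. ∎

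### E.4 Proof of Part (b)

Let $\mathcal X=\{x_\circ\}\cup\{\pm1\}^2$ and $\mathcal U=\mathcal G=\{\pm1\}$. The global state starts uniform and keeps its value with probability $3/4$ at each step. There is no signal. Put $\alpha=\sum_{a,b}a\,\mu(a,b)$. The probability of moving to $(a',b')$ is

$$\frac14\Big(1+\frac{a'}2\mathbf 1\{u=1\}\Big)\ \text{ from }x_\circ,\qquad\frac14\Big(1+\frac{a'a\,\alpha^{d-1}}{2d}+\frac{b'g\,\alpha}{2}\Big)\ \text{ from }(a,b).$$

An agent at $x_\circ$ earns $\mathbf 1\{u=-1\}$, any other agent earns $\mathbf 1\{u=g\}$, and $r$ is the population average. Assumption 2 holds.

Let $\nu$ be the fraction playing $1$ at time $0$. The reward at time $0$ is $1-\nu$, and the expected reward at time $1$ is $1/2$. At time $t+1\ge2$, the expected reward is

$$\tfrac34-\tfrac12\,\mathbb P(\hat g\ne g_t),\tag{13}$$

where $\hat g$ is the action of a uniformly chosen agent at time $t+1$.

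In the mean field, $\alpha_1=\nu/2$ and $\alpha_{t+1}=\alpha_t^d/(2d)$. For any $\nu>0$, the flow $F_t$ therefore reveals $g_t$ at every $t\ge1$. Letting $\nu\downarrow0$ gives

$$V^{\mathrm{FL}}=(1-\gamma)\Big(1+\frac\gamma2+\frac34\sum_{t\ge2}\gamma^t\Big).$$

Now fix an $N$-agent policy and condition on the realized $\nu$. Put $\epsilon_N=(\log\log N/\log N)^\beta$. If $\nu\ge\epsilon_N$, the loss at time $0$ is already $(1-\gamma)\epsilon_N$.

Suppose that $\nu<\epsilon_N$. Let $t\ge1$ be least with $d^{t-1}\log(1/\epsilon_N)\ge\log N$. For large $N$ we have $d^t\le C\log N/\log\log N$, so $\gamma^t\ge c\epsilon_N$. Moreover, $\alpha_t\le\nu^{d^{t-1}}\le1/N$.

The map $\alpha\mapsto\alpha^d/(2d)$ is $\frac12$-Lipschitz on $[-1,1]$, and each step adds centered noise of standard deviation at most $N^{-1/2}$. Hence $\mathbb E|\alpha_t^N-\alpha_t|\le2N^{-1/2}$. So $|\alpha_t^N|\le6N^{-1/2}$ with probability at least $1/2$.

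On this event, the laws of the period-$t$ transitions under $g_t=\pm1$ have relative entropy at most $CN(\alpha_t^N)^2\le C$. Given the earlier observations, each value of $g_t$ has probability at least $1/4$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-C}$. Thus $\mathbb P(\hat g\ne g_t\mid\nu)\ge c$. By (13), the loss is at least $c\gamma^{t+1}\ge c\epsilon_N$. Averaging over $\nu$ completes the proof. ∎

## F Proof of Lemma 3

All moments are under Law A, and $\|\cdot\|_2$ denotes the root mean square. Define the actual fluctuations

$$\widetilde Z=\sqrt N(\mu^N-\bar\mu),\qquad\tilde\zeta=\widetilde Z\otimes\bar\pi=\sqrt N(m^N-\bar m),\qquad\widetilde Y(s)=\frac{k(s)-n(s)\bar p(s)}{\sqrt N}.$$

They satisfy the exact identity

$$\widetilde Z_{t+1}=\sum_s\big[\tilde\zeta(s)\bar p(s)+\widetilde Y(s)\big].\tag{14}$$

**Moment bounds.** The conditional mean of $\widetilde Y(s)$ has norm at most $Cm^N(s)|\widetilde Z|$, and its conditional variance is at most $Cm^N(s)$. So (14) gives $\|\widetilde Z_t\|_2\le C^T$. Put

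$$\delta=|m^N-\bar m|+|\bar m-m|+\max_x|\bar\pi(x)-\pi(x)|+N^{-1/2},\qquad e=|\tilde\zeta-\zeta|.$$

We have $|\bar m-m|\le|\bar\mu-\mu|+\max_x|\bar\pi(x)-\pi(x)|$ and $|\bar\mu_{t+1}-\mu_{t+1}|\le C|\bar m-m|$. Hence $\|\delta_t\|_2\le C^T\kappa$.

Next, $e\le|\widetilde Z-Z|+\delta|\widetilde Z|$. Subtracting (4) from (14) gives

$$|\widetilde Z_{t+1}-Z_{t+1}|\le e+C\delta|\widetilde Z|+\sum_s|\widetilde Y(s)-Y(s)|.$$

A large cell contributes at most $CN^{-1/2}$ to the last sum. A small cell has $m^N(s)\le\tau+\delta$, so its conditional expected contribution is at most $C\big((\tau+\delta)|\widetilde Z|+\sqrt{\tau+\delta}\big)$. The Cauchy–Schwarz inequality and induction give $\mathbb E\,e_t\le C^T\kappa^{1/4}$.

**One-step distance.** Fix the past and the current decision rules. We bound the total variation distance between the two laws of $(g_{t+1},k,Y)$, one independent component at a time. The global state contributes at most $C\delta$.

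Since $\zeta$ has sum zero, all Gaussians for cell $s$ live on the space of zero-sum vectors supported on $\mathcal X_s$. On this space, the eigenvalues of $\Sigma(p(s))$ lie in $[c,1]$. We use the standard consequence of Pinsker's inequality

$$\mathrm{TV}\big(\mathcal N(a,\Sigma),\mathcal N(a',\Sigma')\big)\le C\big(|\Sigma^{-1/2}(a-a')|+\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|\big).\tag{15}$$

*Small cells.* By Pinsker's inequality, the two multinomial laws are within

$$C\sqrt{n(s)}\,|p^N(s)-\bar p(s)|\le C\sqrt{\tau+\delta}\,|\widetilde Z|.$$

By (15), the two Gaussian laws are within $C\sqrt\tau\,|\zeta|\le C\sqrt\tau\,(|\widetilde Z|+e)$.

*Large cells.* Under both laws $k(s)=\mathrm{rd}(n(s)\bar p(s)+\sqrt NY(s))$, so it suffices to compare the laws of $Y(s)$. We claim that their distance is at most

$$C\big(e+(1+|\widetilde Z|)\,\delta/\tau\big).\tag{16}$$

This is trivial if $\delta>\tau/2$. Otherwise $n(s)\ge N\tau/2$.

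We use the following result (Carter, 2002; Ouimet, 2021, Lemma 3.1). If the nonzero entries of a probability vector $w$ are at least $c$, then a $\mathrm{Mult}(n,w)$ vector plus the jitter is within $C/\sqrt n$ of $\mathcal N(nw,n\Sigma(w))$ in total variation. So under Law A, the law of $Y(s)$ is within $C/\sqrt{N\tau}\le C\delta/\tau$ of

$$\mathcal N\big(m^N(s)\sqrt N(p^N-\bar p)(s),\ m^N(s)\Sigma(p^N(s))\big).$$

The segment from $\bar m$ to $m^N$ stays within $\delta$ of $m$. Since $P$ has bounded first and second derivatives,

$$\big|\sqrt N(p^N-\bar p)-\partial_\zeta P_g(m)\big|\le C(e+\delta|\widetilde Z|).$$

Compared with (3), the mean therefore differs by at most $C(m(s)e+\delta|\widetilde Z|)$, and the covariance by at most $C\delta$. Since $m(s)\ge\tau$, (15) gives (16).

**Conclusion.** The total one-step distance is at most

$$C\Big(e+(1+|\widetilde Z|)\big(\sqrt{\tau+\delta}+\delta/\tau\big)\Big).$$

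By the moment bounds and $\tau=\sqrt\kappa$, its expectation is at most $C^T\kappa^{1/4}$. The extended policy is the same under both laws. Coupling them maximally at each step shows that their distance over $T$ periods is at most $C^T\kappa^{1/4}$. Finally, rewards lie in $[0,1]$, and $\mathbb E_A|r(m_t^N,g_t)-r(m_t,g_t)|\le C\,\mathbb E_A\delta_t\le C^T\kappa$. ∎

## G Proof of Lemma 4

We use induction on $n$. For $n=0$, $Q$ is a nonzero integer and there is nothing to prove.

Let $Q$ have degree $j$ in $w_n$, with leading coefficient $Q'(w_1,\dots,w_{n-1})$. Then $Q'$ is a nonzero integer polynomial of degree at most $D-j$. By induction, $|Q'|\ge\rho^{D-j}$ except with probability $2A\rho(D-j)$.

Condition on values of $w_1,\dots,w_{n-1}$ for which this holds. Except with probability $2A\rho j$, the variable $w_n$ is at distance at least $\rho$ from all $j$ complex roots of $Q(w_1,\dots,w_{n-1},\cdot)$. In that case $|Q|\ge\rho^j|Q'|\ge\rho^D$. ∎

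## References

- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- N. Bäuerle. Mean field Markov decision processes. *Appl. Math. Optim.*, 2023.
- E. Bayraktar and A. D. Kara. Mean-field control with a common hidden state under decentralized observations. arXiv:2606.19639, 2026.
- D. Bertsekas and S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
- T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Math. Oper. Res.*, 1976.
- J. Bolte, S. Gaubert and G. Vigeral. Definable zero-sum stochastic games. *Math. Oper. Res.*, 2015.
- A. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*, 2002.
- G. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *LNCS* 33, 1975.
- G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 2000.
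- K. Cui, S. Hauck, C. Fabian and H. Koeppl. Learning decentralized partially observable mean field control for artificial collective behavior. arXiv:2307.06175, 2023.
- J. Davenport and J. Heintz. Real quantifier elimination is doubly exponential. *J. Symbolic Comput.*, 1988.
- L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 1994.
- M. Fuhrman, H. Pham and S. Ruda. Optimal control of McKean–Vlasov systems under partial observation and hidden Markov switching. arXiv:2601.09311, 2026.
- N. Gast and B. Gaujal. Markov chains with discontinuous drifts have differential inclusion limits. *Perform. Eval.*, 2012.
- B. Graham. Identifying social interactions through conditional variance restrictions. *Econometrica*, 2008.
- K. Hirano and J. Porter. Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. Preprint, 2023.
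- M. Karpinski and A. Macintyre. Approximating the volume of general Pfaffian bodies. *LNCS* 1261, 1997.
- H. J. Keisler and W. Lotfallah. Almost everywhere elimination of probability quantifiers. *J. Symbolic Logic*, 2009.
- P. Koiran. Approximating the volume of definable sets. *FOCS*, 1995.
- V. Koponen. Conditional probability logic, lifted Bayesian networks, and almost sure quantifier elimination. *Theoret. Comput. Sci.*, 2020.
- S. Mekkaoui and H. Pham. Non-exchangeable mean field Markov decision processes with common noise: from Bellman equation to quantitative propagation of chaos. arXiv:2603.00009, 2026.
- W. U. Mondal, V. Aggarwal and S. V. Ukkusuri. Mean-field control based approximation of multi-agent reinforcement learning in presence of a non-decomposable shared global state. *TMLR*, 2023.
- M. Motte and H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. *Electron. J. Probab.*, 2023.
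- F. Ouimet. A precise local limit theorem for the multinomial distribution and some applications. *J. Statist. Plann. Inference*, 2021.
- A. Z. Palmer. The role of information in high dimensional stochastic optimal control. arXiv:2105.05974, 2021.
- J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A*, 1997.
- V. Vatutin and V. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.*, 1982.
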